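# Lower bounds and trade-offs for concise representations of semi-graphoid independency models

Claude

*Autonomous unpublished manuscript*

**Keywords:** Conditional independence; Semi-graphoid axioms; Closure representation; Derivation depth; Lower bounds

## Abstract

A semi-graphoid independency model is commonly represented by its maximal statements, from which all other statements follow without the contraction rule. For $n$ variables, such a basis can have $4^{n-o(n)}$ elements, even after symmetric statements have been removed. Bases of size $2^{n+o(n)}$ always exist, but leave more of the model to be derived. In this paper, we study how far the representation can be reduced when only a bounded amount of derivation is allowed. For every fixed $k$ and all sufficiently large $n$, we construct a probabilistic model for which $(2+\varepsilon_k)^n$ statements must be stored, with $\varepsilon_k>0$, if each statement is to follow from at most $k$ stored ones by the semi-graphoid rules. We also construct, for every model, a basis of size $O(n^5 2^n)$ from which the existing algorithm for basis construction recovers all maximal statements in $O(\log\log n)$ iterations. Our lower bound shows that this number of iterations is optimal in the worst case, up to a constant factor.

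## 1. Introduction

Reasoning about a joint probability distribution over many variables relies on knowing which conditional independencies it satisfies. These independencies obey the semi-graphoid axioms [13], and any set of statements that is closed under the axioms is called a semi-graphoid independency model. A model over $n$ variables may contain almost $4^n$ statements. It is therefore described by a *basis*, a subset from which the other statements can be derived.

Studený proposed to use the dominant statements of a model as a basis and gave an iterative algorithm for computing them [15], which Baioletti, Busanello and Vantaggi refined [3]. Lopatatzidis and van der Gaag showed that only one statement of each symmetric pair needs to be kept, which led to their *maximal non-symmetric basis* [10]. They also observed that this basis can be larger than the set from which it was computed. A second line of research represents a model by its statements about two single variables, of which there are fewer than $n^2 2^n$ [11,14]. Later work has addressed redundancy among these elementary statements [6,17] and data structures for computing with a basis [16]. Matúš showed that inference from a given starting set can take exponentially many steps [12].

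The two representations divide the work between storage and derivation very differently. The maximal non-symmetric basis leaves no contraction to be performed, but may have $4^{n-o(n)}$ elements. The elementary basis has roughly the square root of that size, but a single statement may depend on quadratically many of its elements. This raises the question of how much smaller than the basis of [10] a representation can be, if a few iterations of the algorithm of [10] may be spent on unpacking it. The bound of Matúš does not answer this question, since we are now free to choose the starting set.

In this paper, we say that a basis has *depth* $d$ if $d$ iterations suffice, and we write $\beta_d(n)$ for the size of a smallest such basis, in the worst case over all models with $n$ variables. Logarithms are to base 2. We prove the following results.

- For $k\ge 2$, $R=(4k)^{20k^2}$ and $n>R^2$, there is a probabilistic model for which at least $2^{n+n/R}$ statements must be stored if every statement is to be derivable from at most $k$ of them. The semi-graphoid derivations may have any length (Theorem 10). Hence no fixed depth allows bases of size $2^{n+o(n)}$.
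- For large fixed $d$ and $n\to\infty$, the excess of $\frac1n\log\beta_d(n)$ over 1 is $2^{-2^{\Theta(d)}}$. The least depth at which all models have bases of size $n^6 2^n$ lies between $(\frac12-o(1))\log\log n$ and $(2+o(1))\log\log n$ (Corollary 15).
- If the basis must be obtained by intersecting the model with a fixed set of statements, as the elementary basis is, then this least depth is $(2+o(1))\log\log n$ (Corollary 17).

Related trade-offs are known elsewhere. For closure systems, minimum bases have been compared with direct bases, which need a single pass [1,4]. For directed graphs, one adds few edges so as to make all paths short [9]. The closest result of this kind is by Bhattacharyya et al., who showed that $2^{cn+o(n)}$ edges, with $c\approx1.162$, are necessary and sufficient to join all comparable points of the $n$-cube in two steps [5]; see [2] for the related problem of low-depth linear circuits. From [5] we borrow the sampling of intermediate sets and the counting argument behind Lemma 16. Lower bounds for paths do not carry over to arbitrary bases, however, because a derivation need not stay inside its conclusion. For example, $\langle A,E\mid C\rangle$ and $\langle A,B\mid C\cup E\rangle$ yield $\langle A,B\mid C\rangle$, in which $E$ does not occur. The main task in our lower bound is to control such detours.

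Section 2 fixes our notation, and Section 3 reviews the existing algorithm and introduces depth. The lower bound is proved in Section 4. Section 5 gives the construction of small bases, the resulting trade-off and some examples. Section 6 concludes.

## 2. Semi-graphoid independency models

Let $S$ be a set of $n\ge2$ random variables. A *triplet* $\theta=\langle A,B\mid C\rangle$ consists of pairwise disjoint subsets of $S$ with $A,B\neq\varnothing$, and expresses that $A$ is independent of $B$ given $C$. Its *transpose* is $\theta^T=\langle B,A\mid C\rangle$.

**Definition 1.** A *semi-graphoid independency model*, or *model* for short, is a set of triplets that is closed under the following rules:

- G1: from $\langle A,B\mid C\rangle$, derive $\langle B,A\mid C\rangle$ (*symmetry*);
- G2: from $\langle A,B\cup E\mid C\rangle$, derive $\langle A,B\mid C\rangle$ (*decomposition*);
- G3: from $\langle A,B\cup E\mid C\rangle$, derive $\langle A,B\mid C\cup E\rangle$ (*weak union*);
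- G4: from $\langle A,E\mid C\rangle$ and $\langle A,B\mid C\cup E\rangle$, derive $\langle A,B\cup E\mid C\rangle$ (*contraction*).

A model is called *probabilistic* if it consists of exactly the independencies of some discrete distribution.

**Definition 2.** The *closure* $\overline J$ of a triplet set $J$ is the smallest model containing $J$. If $\overline J=M$, then $J$ is a *basis* for $M$.

Throughout, we use the standard estimates $(m/s)^s\le\binom ms$ and $\sum_{i\le s}\binom mi\le(em/s)^s$ for $1\le s\le m$.

## 3. Representing models by bases of bounded depth

In Section 3.1 we recall the representation and the algorithm from [10]. In Section 3.2 we define the depth of a basis and relate it to the iterations of that algorithm.

### 3.1. Maximal non-symmetric bases

Let $\theta_i=\langle A_i,B_i\mid C_i\rangle$ and $X_i=A_i\cup B_i\cup C_i$, $i=1,2$. Derivability by the rules G1–G3 is captured by the following relation [3].

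**Definition 3.** The triplet $\theta_1$ is *g-included* in $\theta_2$ if $C_2\subseteq C_1\subseteq X_2$, and either $A_1\subseteq A_2$ and $B_1\subseteq B_2$, or $A_1\subseteq B_2$ and $B_1\subseteq A_2$. We write ${\downarrow}J$ for the set of all triplets that are g-included in a member of $J$.

A *maximal non-symmetric subset* of $J$ is obtained by taking the members of $J$ that are maximal under g-inclusion and keeping one from each pair of transposes. Applied to a model $M$, this gives a smallest set $J$ with ${\downarrow}J=M$, the maximal non-symmetric basis.

Contraction is handled by Studený's operator

$$gc(\theta_1,\theta_2)=\langle A_1\cap A_2,\ (B_2\setminus C_1)\cup(B_1\cap X_2)\mid C_1\cup(A_1\cap C_2)\rangle ,$$

which is defined if $C_1\subseteq X_2$, $C_2\subseteq X_1$, and the first two components of the result are non-empty. The *products* of two triplets are the at most eight values of $gc$ obtained by taking them in either order, each possibly transposed. The following properties are known [3,15]; see Lemmas 4 and 13 of [10].

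**Lemma 1.** *Let $\theta_1,\theta_2$ be triplets. Then,*

- *each of their products lies in ${\downarrow}\{\theta_1,\theta_2\}$ or results from applying G4 to two members of this set;*
- *each result of applying G4 to a member of ${\downarrow}\{\theta_1\}$ and a member of ${\downarrow}\{\theta_2\}$ is g-included in one of their products.*

The main loop of the algorithm from [10] starts with $J_0=N_0=J$. In iteration $i$, it collects in $N_i$ the products of all pairs from $J_{i-1}\times N_{i-1}$, omitting a product if it is g-included in one of its two factors. It then takes $J_i$ to be a maximal non-symmetric subset of $J_{i-1}\cup N_i$. We disregard the pre-processing step of the algorithm, which only sets aside so-called lonely triplets that contribute nothing new.

### 3.2. The depth of a basis

We measure in two ways how much derivation a basis leaves to be done.

**Definition 4.** For a triplet set $J$, let $D_0(J)={\downarrow}J$. Let $D_{i+1}(J)$ consist of $D_i(J)$ and all triplets that are g-included in the result of applying G4 to two members of $D_i(J)$. A subset $J$ of a model $M$ is

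- a *depth-$d$ basis* for $M$ if $D_d(J)=M$;
- a *$k$-premise basis* for $M$ if every triplet of $M$ lies in the closure of at most $k$ members of $J$.

We write $\beta_d(n)$ for the least number such that every model over $n$ variables has a depth-$d$ basis of at most that size.

By induction on $d$, a depth-$d$ basis is a $2^d$-premise basis. The next lemma shows that depth counts iterations of the algorithm.

**Lemma 2.** *For every starting set $J$ and every $i\ge0$, we have ${\downarrow}J_i=D_i(J)$.*

**Proof.** The case $i=0$ holds by definition, so it suffices to show that ${\downarrow}J_i=D_1(J_{i-1})$ for $i\ge1$. Since $N_{i-1}\subseteq{\downarrow}J_{i-1}$, the first part of Lemma 1 gives ${\downarrow}J_i\subseteq D_1(J_{i-1})$.

For the converse, we note that the sets ${\downarrow}J_i$ increase with $i$. Let $\theta_1,\theta_2\in J_{i-1}$, and let $j$ be the least index such that both belong to $J_j$. At least one of them belongs to $N_j$, so the pair is processed in iteration $j+1\le i$. All its products therefore lie in ${\downarrow}J_i$. The second part of Lemma 1 now gives $D_1(J_{i-1})\subseteq{\downarrow}J_i$. □

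Thus, for $d\ge1$, a basis has depth $d$ precisely if the algorithm holds a maximal non-symmetric basis of the model after $d$ iterations.

Bases of small depth can be obtained by cutting triplets into pieces. The following lemma is well known for singleton parts [14].

**Lemma 3.** *Let $\theta=\langle A,B\mid C\rangle$, and let $A_1,\dots,A_p$ and $B_1,\dots,B_{p'}$ be ordered partitions of $A$ and $B$. Let $J$ be the set of the* cells

$$\langle A_i,B_l\mid C\cup A_{<i}\cup B_{<l}\rangle,\qquad i\le p,\ l\le p',$$

*where $A_{<i}=A_1\cup\dots\cup A_{i-1}$ and likewise for $B$. Then $J\subseteq{\downarrow}\{\theta\}$, and $\theta\in D_d(J)$ for $d=\lceil\log p\rceil+\lceil\log p'\rceil$.*

**Proof.** The first claim follows from Definition 3. For fixed $i$, rule G4 merges cells with consecutive values of $l$. Merging in pairs yields all triplets $\langle A_i,B\mid C\cup A_{<i}\rangle$ in $\lceil\log p'\rceil$ rounds. Their transposes are merged in the same way in $\lceil\log p\rceil$ further rounds. □

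With singleton parts, the lemma shows that the elementary triplets of a model form a basis of depth $2\lceil\log n\rceil$.

## 4. A lower bound for bases with few premises

We construct a model in which every triplet states that one designated variable $y$ is independent of some others. Its maximal triplets correspond to pairs of sets $C\subseteq X$, called a bottom and a top. Each bottom carries $k$ codewords, one for each of $k$ scales of distance. When a contraction combines two tops that are far apart at some scale, the two bottoms involved must have the same codeword for that scale. Among any $k$ premises there is a scale at which their tops fall into small, well-separated clusters, and a derivation cannot move a codeword of that scale from one cluster to another.

For the whole section we fix $k\ge2$ and put

$$\rho=(4k)^4,\qquad q=\rho^k,\qquad R=\rho^{5k^2}=(4k)^{20k^2},\qquad b=R/q .$$

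We assume $n>R^2$ and further put

$$t=\lfloor (n-1)/R\rfloor,\qquad t_j=\rho^j t\quad(0\le j\le k),\qquad w=t_k=qt,\qquad \nu=wb=tR .$$

Then $t\ge R$ and $\nu<n\le\nu+R\le\nu+t$. We choose a variable $y\in S$ and $w$ disjoint *blocks* of $b$ variables each in $S\setminus\{y\}$. The remaining variables are not used.

### 4.1. Constructing the model

The construction has two ingredients. The first lets us write a label into a block by deleting a single variable. A *label* is an element of $\{1,\dots,q\}^k$. Suppose that some subsets of a block have been given one label each; we call these subsets *low*. A subset is *high* if it is not low and, for every label, deleting a suitable variable from it gives a low set with that label.

**Lemma 4.** *The labels can be assigned in such a way that at least a fraction $1-1/(2q)$ of the subsets of a block are high.*

**Proof.** Let $z=4q^{k+1}$. Since $k\ge2$, we have $z^2\le\rho^{2k^2+2k+1}\le\rho^{5k^2-k}=b$. Independently for each subset, we assign each of the $q^k$ labels with probability $1/z$, and no label with the remaining probability.

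A uniformly random subset $H$ is low with probability $q^k/z=1/(4q)$. For a given label, the probability that no deletion from $H$ produces it is

$$\mathbb E\,(1-1/z)^{|H|}=\bigl(1-1/(2z)\bigr)^b\le e^{-z/2}\le 1/z .$$

Hence $H$ fails to be high with probability at most $2q^k/z=1/(2q)$. Some assignment is at least as good as this average. □

We fix such an assignment in every block. The second ingredient is Gilbert's greedy construction of codes [8].

**Lemma 5.** *For each $j=1,\dots,k$, there is a set $\Gamma_j\subseteq\{1,\dots,q\}^w$ of at least $2^{t_j}$ words, any two distinct members of which agree in fewer than $t_j$ positions.*

**Proof.** A word agrees in $t_j$ or more positions with at most $\binom w{t_j}q^{w-t_j}$ words. Greedy selection therefore yields at least

$$q^{t_j}\Big/\binom w{t_j}\ \ge\ \Bigl(\frac{q\,t_j}{e\,w}\Bigr)^{t_j}=(\rho^j/e)^{t_j}\ \ge\ 2^{t_j}$$

words. □

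We now consider subsets of the union of the blocks. By Lemma 4, at least $(1-1/(2q))^{qt}\,2^\nu\ge2^{\nu-t}$ of them meet every block in a high set. Let $\ell$ be the most frequent cardinality among these sets. If a set $C$ meets every block in a low set, then the $j$th components of its $w$ labels form a word, which we denote by $\gamma_j(C)$.

**Definition 5.** A *top* is a set $X$ of $\ell$ block variables that meets every block in a high set. A *bottom* is a set $C$ of $\ell-w$ block variables that meets every block in a low set and satisfies $\gamma_j(C)\in\Gamma_j$ for all $j$. A *pair* $(C,X)$ consists of a bottom $C$ and a top $X$ with $C\subseteq X$. Its triplet is

$$[C,X]=\langle\{y\},X\setminus C\mid C\rangle .$$

Since all tops have the same size, $\delta(X,X')=|X\setminus X'|$ is a metric on the tops. The next lemma collects the properties that we need.

**Lemma 6.** *The following properties hold.*

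- *P1. There are at least $2^{\nu-2t}$ tops.*
- *P2. For every top $X$ and all words $g_1\in\Gamma_1,\dots,g_k\in\Gamma_k$, there is a pair $(C,X)$ with $\gamma_j(C)=g_j$ for all $j$.*
- *P3. Let $(C,X)$ and $(C',X')$ be pairs with $C\cup C'\subseteq X\cap X'$, and let $1\le j\le k$. If $\delta(X,X')\ge t_j$, then $\gamma_j(C)=\gamma_j(C')$.*

**Proof.** P1 holds because there are only $\nu+1\le t^2+1\le2^t$ possible cardinalities.

For P2, the words $g_1,\dots,g_k$ prescribe one label for each block. As $X$ is high in each block, we obtain these labels by deleting one variable per block.

For P3, we first observe that in any pair the top has exactly one variable more than the bottom in each block. Indeed, they differ in every block, since no high set is low, and their sizes differ by $w$. Now let $v\in X\setminus X'$. Both $C$ and $C'$ are contained in $X$ and miss $v$. Within the block of $v$, both therefore coincide with $X\setminus\{v\}$ and carry the same label. Distinct choices of $v$ lie in distinct blocks, because they belong to $X\setminus C$. So $\gamma_j(C)$ and $\gamma_j(C')$ agree in at least $t_j$ positions, and are equal by Lemma 5. □

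For a set $P$ of pairs, let $M(P)={\downarrow}\{[C,X]\mid (C,X)\in P\}$. This set consists of the triplets $\langle\{y\},B\mid K\rangle$ with $C\subseteq K$ and $K\cup B\subseteq X$ for some $(C,X)\in P$, and their transposes. We call $P$ *closed* if

$$(C,X),(C',X')\in P\ \text{ and }\ C\cup C'\subseteq X\cap X'\quad\text{imply}\quad(C,X')\in P .$$

**Lemma 7.** *If $P$ is closed, then $M(P)$ is a semi-graphoid independency model.*

**Proof.** Closure under G1–G3 holds by construction. Suppose that $\langle A,E\mid K\rangle$ and $\langle A,B\mid K\cup E\rangle$ belong to $M(P)$. Each has $\{y\}$ as one of its first two components. As $B$ and $E$ are disjoint, we must have $A=\{y\}$. There are thus pairs $(C,X),(C',X')\in P$ with

$$C\subseteq K,\qquad K\cup E\subseteq X,\qquad C'\subseteq K\cup E,\qquad K\cup E\cup B\subseteq X' .$$

It follows that $C\cup C'\subseteq K\cup E\subseteq X\cap X'$, and hence that $(C,X')\in P$. The triplet $\langle A,B\cup E\mid K\rangle$ is g-included in $[C,X']$. □

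The set of all pairs is closed, and we denote its model by $M_{k,n}$. We show that this model arises from a distribution.

**Lemma 8.** *The model $M_{k,n}$ is probabilistic.*

**Proof.** Given finitely many discrete distributions over $S$, we may draw from them independently and let each variable be the tuple of its values. The independencies of the result are those common to all the given distributions [7]. It therefore suffices to find, for each $\theta=\langle A,B\mid K\rangle\notin M_{k,n}$, a distribution that satisfies $M_{k,n}$ and violates $\theta$. Variables that are not mentioned below are constant.

If both $A$ and $B$ contain a variable other than $y$, we let one such variable from each be equal to the same fair bit. Then $\theta$ fails, while $M_{k,n}$ holds because $y$ is constant. Otherwise we may assume that $A=\{y\}$. Since $\theta\notin M_{k,n}$, one of two cases applies.

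- The set $K$ contains no bottom. We let all variables outside $K$, including $y$, be equal to the same fair bit. Every bottom then determines $y$.
- The set $K\cup B$ lies in no top. We let its variables be independent fair bits, and let $y$ be their sum modulo 2. Then $y$ is independent of every top.

In both cases all triplets $[C,X]$ hold and $\theta$ fails. □

### 4.2. Derivations from few premises

The following lemma is the core of the argument. It states that a derived pair inherits one of its codewords from a premise with a nearby top, however long the derivation is.

**Lemma 9.** *Let $(C,X)$ and $(C_1,X_1),\dots,(C_k,X_k)$ be pairs, not necessarily distinct, such that $[C,X]$ lies in the closure of the triplets $[C_i,X_i]$. Then there are $i,j\in\{1,\dots,k\}$ with*

$$\gamma_j(C)=\gamma_j(C_i)\qquad\text{and}\qquad\delta(X,X_i)\le k\,t_{j-1}.$$

**Proof.** For $j=0,\dots,k$, consider the graph on $\{X_1,\dots,X_k\}$ that joins two tops if their distance is less than $t_j$. These $k+1$ graphs are nested, and each has between 1 and $k$ components. So there is a $j\ge1$ for which the graphs with indices $j-1$ and $j$ have the same components. We call these components *clusters*. Two tops in the same cluster have distance at most $k\,t_{j-1}$, and two tops in different clusters have distance at least $t_j$.

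Let $(C',X')$ be a pair with $X'\in\{X_1,\dots,X_k\}$. We call $i$ a *witness* for this pair if $\gamma_j(C')=\gamma_j(C_i)$ and $X'$ is in the cluster of $X_i$. Let $P$ be the set of the pairs that have a witness. It contains every $(C_i,X_i)$.

We show that $P$ is closed. Let $(C',X'),(C'',X'')\in P$ with $C'\cup C''\subseteq X'\cap X''$.

- If $X'$ and $X''$ are in the same cluster, then a witness for $(C',X')$ is a witness for $(C',X'')$.
- Otherwise $\delta(X',X'')\ge t_j$, so that $\gamma_j(C')=\gamma_j(C'')$ by P3. A witness for $(C'',X'')$ is then a witness for $(C',X'')$.

By Lemma 7, $M(P)$ is a model containing all premises, and hence it contains $[C,X]$. So there is a pair $(C',X')\in P$ with $C'\subseteq C$ and $X\subseteq X'$. All bottoms have the same size and so do all tops, which gives $(C',X')=(C,X)$. Any witness $i$ for this pair has the stated properties. □

### 4.3. Bounding the size of a basis

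It remains to compare the number of codewords of a scale with the number of tops that can share a stored triplet.

**Theorem 10.** *Let $k\ge2$, $R=(4k)^{20k^2}$ and $n>R^2$. Every $k$-premise basis for the probabilistic model $M_{k,n}$ has at least $2^{n+n/R}$ triplets.*

**Proof.** Let $J$ be a $k$-premise basis. We replace each of its members by the triplet of a pair that g-includes it. The result is a $k$-premise basis of no larger size, so we may assume that $J$ consists of triplets of pairs.

We say that a top $X$ is *$j$-covered* if, for every $g\in\Gamma_j$, there is a triplet $[C',X']\in J$ with $\gamma_j(C')=g$ and $\delta(X,X')\le k\,t_{j-1}$. Every top is $j$-covered for some $j\in\{1,\dots,k\}$. For otherwise, we could choose for each $j$ a word $g_j$ for which no such triplet exists. By P2 there is a pair $(C,X)$ that carries all these words. By Lemma 9, its triplet would not be derivable from $k$ members of $J$.

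We now count the $j$-covered tops. A top within distance $k\,t_{j-1}$ of a given top differs from it in at most $2k\,t_{j-1}\le\nu$ variables. The number of such tops is at most

$$\Bigl(\frac{e\,\nu}{2k\,t_{j-1}}\Bigr)^{2k\,t_{j-1}}\le R^{2k\,t_{j-1}}\le 2^{t_j/2}.$$

The first inequality uses $\nu=tR$. The second uses $2k\log R=40k^3\log(4k)\le80k^4\le\rho/2$.

Each $j$-covered top requires at least $|\Gamma_j|\ge2^{t_j}$ distinct members of $J$, and each member serves at most $2^{t_j/2}$ tops in this way. Hence at most $|J|\,2^{-t_j/2}$ tops are $j$-covered. With P1 and $k\le2^t$, we find

$$2^{\nu-2t}\ \le\ |J|\sum_{j=1}^k2^{-t_j/2}\ \le\ |J|\,2^{\,t-\rho t/2}.$$

Since $\nu\ge n-t$ and $\rho\ge12$, it follows that $|J|\ge2^{n+2t}$. Finally, $n\le(t+1)R\le2tR$, so that $2t\ge n/R$. □

The same model has a basis of fewer than $n2^n$ elementary triplets $\langle\{y\},\{v\}\mid K\rangle$. The additional exponential factor is thus caused by the bound on the number of premises.

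## 5. Constructing concise bases of small depth

In Section 5.1 we construct a set of triplets whose intersection with any model is a basis of small depth. Section 5.2 compares this construction with our lower bounds, and Section 5.3 gives examples.

### 5.1. A set of triplets that serves all models

We will cut every triplet into cells as in Lemma 3. To keep the number of possible cells low, we allow a cell to have large components only if its conditioning set belongs to a sparse family.

We fix a linear order on $S$ and call a non-empty set of consecutive variables a *segment*. The sparse families are obtained by sampling.

**Lemma 11.** *For every segment $T$ and every integer $0\le\sigma\le n$, there is a family $\mathcal H(T,\sigma)$ of at most $4n\,2^{|T|-\sigma}$ subsets of $T$ with the following property. For all disjoint $A,B,C\subseteq T$ and every $s$ with $\binom{|A|}s\ge4^\sigma$, there is a set $E\subseteq A$ of size $s$ such that both $C\cup E$ and $C\cup E\cup B$ belong to $\mathcal H(T,\sigma)$.*

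**Proof.** Let $\pi=2n\,2^{-\sigma}$. If $\pi\ge1$, we take all subsets of $T$. Otherwise we include each subset independently with probability $\pi$.

For fixed $A,B,C,s$, each candidate $E$ succeeds with probability at least $\pi^2$. Different candidates involve different subsets, so they succeed independently. All of them fail with probability at most $\exp(-\pi^24^\sigma)=e^{-4n^2}$. There are at most $(n+1)4^n$ choices for $A,B,C,s$, so the property fails with probability less than $1/2$. By Markov's inequality, the size bound fails with probability at most $1/2$. □

We now fix an integer $\kappa\ge2$, and put $u=\lceil n/2^\kappa\rceil$ and $\lambda=2\kappa+4$.

**Definition 6.** The set $U_\kappa$ consists of the triplets $\langle A,B\mid K\rangle$ for which $m=\max(|A|,|B|)$ satisfies one of the following conditions:

- $m\le u$;
- $K\cap T\in\mathcal H(T,\sigma)$ for some segment $T$ and some $\sigma$ with $\lambda m\le\sigma\le n$.

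**Lemma 12.** *We have $|U_\kappa|\le(2^{\lambda u}+4n^5)\,2^n$.*

**Proof.** For $u\le m\le n$, there are at most $(en/m)^{2m}\le2^{\lambda m}$ ways to choose two sets of size at most $m$. The first condition thus admits at most $2^{\lambda u}2^n$ triplets. For fixed $m>u$, $T$ and $\sigma\ge\lambda m$, the second admits at most $2^{\lambda m}\cdot4n\,2^{n-\sigma}\le4n\,2^n$ triplets. There are at most $n^4$ choices for $m$, $T$ and $\sigma$. □

The next lemma shows that few parts suffice. Informally, a few small parts bring the conditioning set into a sparse family on one segment. This permits larger parts, which lead to a sparser family on another segment, and so on. Towards the end, the process is reversed.

**Lemma 13.** *For every triplet $\langle A,B\mid C\rangle$, there are ordered partitions of $A$ and of $B$ into $O(\kappa\log\kappa)$ parts such that all cells belong to $U_\kappa$. The implied constant is absolute.*

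**Proof.** Consider the shortest initial segment of $S$ that contains at least half of $A$ or at least half of $B$. It contains less than half of the other set. We can therefore split $S$ into two segments $W_A$ and $W_B$ that contain at least half of $A$ and at least half of $B$, respectively.

We will list the variables of $A$ and cut the list into consecutive parts. The set $B$ is treated in the same way, with the roles of $A$ and $B$ exchanged. Let $a=|A|$. If $a<32u$, we list $A$ in the order of $S$ and use at most 32 parts of size at most $u$.

Otherwise, let $r\ge1$ be the largest integer with $a\ge8\cdot4^ru$. As $a\le2^\kappa u$, we have $r\le\kappa$. For $j=1,\dots,r$, we put

$$s_j=\lfloor a/(8\cdot4^j)\rfloor,\qquad\sigma_j=\lfloor js_j/2\rfloor .$$

Then $s_j\ge a/(16\cdot4^j)$, and

$$a\le64s_1,\qquad s_{j-1}\le8s_j\ \ (j\ge2),\qquad s_r<4u,\qquad\sum_{j=1}^r4\cdot2^js_j\le a/2 .$$

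By the last inequality, we can choose pairwise disjoint segments in $W_A$, four for each *level* $j$, such that each segment of level $j$ contains exactly $2^js_j$ variables of $A$. We call two segments of each level *early* and the other two *late*.

We have $\sigma_j\le n$ and $\binom{2^js_j}{s_j}\ge2^{js_j}\ge4^{\sigma_j}$. For each segment $T$ of level $j$, Lemma 11 therefore gives a partition of $A\cap T$ into sets $E_T$ and $F_T$ such that

$$(C\cap T)\cup E_T\in\mathcal H(T,\sigma_j)\quad\text{and}\quad(C\cap T)\cup E_T\cup(B\cap T)\in\mathcal H(T,\sigma_j).\tag{1}$$

We require $|E_T|=s_j$ if $T$ is early and $|F_T|=s_j$ if $T$ is late; the binomial coefficient is the same in both cases.

We now list $A$ in $2r+2$ stages:

1. for $j=r,\dots,1$, one stage with the sets $E_T$ of the two early segments of level $j$;
2. one stage with all variables of $A$ not mentioned in items 1, 3 and 4, in the order of $S$;
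3. one stage with the sets $F_T$ of the two early segments of level 1;
4. for $j=1,\dots,r$, one stage with the sets $F_T$ of the two late segments of level $j$.

A segment $T$ is *at rest* in a stage if all of $E_T$ is listed before that stage and all of $F_T$ after it. The early segments of level 1 are at rest in item 2, and the late ones in item 3. For $j\ge2$, the early segments of level $j$ are at rest in the stage for level $j-1$ of item 1, and the late ones in the stage for level $j-1$ of item 4. In this way, every stage except the first and the last is assigned a level $j$ and two segments of that level at rest. Such a stage has at most $64s_j$ variables, and each level is assigned to two stages.

The first and the last stage have $2s_r<8u$ variables each, and we cut each into at most 8 parts of size at most $u$. A stage that is assigned level $j$ is cut into as few parts as possible of size at most

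$$m_j=\max(1,\lfloor\sigma_j/\lambda\rfloor)\ \ge\ js_j/(4\lambda).$$

The total number of parts is at most $16+2\sum_{j\le\kappa}(256\lambda/j+1)=O(\kappa\log\kappa)$.

It remains to check a cell $\langle A_i,B_l\mid K\rangle$. By symmetry, we may assume that $|A_i|\ge|B_l|$. If $|A_i|\le u$, the cell belongs to $U_\kappa$. Otherwise $A_i$ lies in a stage that is assigned a level $j$, and $1<|A_i|\le m_j$ gives $\lambda|A_i|\le\sigma_j$.

The variables of $B\cap W_A$ lie outside $W_B$, so they occur in the list for $B$ in the order of $S$. Hence $K$ contains an initial portion of them. The two segments at rest are disjoint, so for at least one of them, say $T$, the set $K$ contains either all or none of $B\cap T$. Moreover, $K\cap A\cap T=E_T$. Thus $K\cap T$ is one of the two sets in (1), and the cell belongs to $U_\kappa$. □

**Theorem 14.** *Let $\kappa\ge2$. For every model $M$ over $n$ variables, $M\cap U_\kappa$ is a basis of depth $2\log\kappa+2\log\log\kappa+O(1)$ and of size at most*

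$$\bigl(2^{(2\kappa+4)\lceil n/2^\kappa\rceil}+4n^5\bigr)\,2^n .$$

**Proof.** The cells that Lemma 13 provides for a triplet of $M$ are g-included in that triplet, and hence belong to $M\cap U_\kappa$. The depth follows from Lemma 3 and the size from Lemma 12. □

### 5.2. The trade-off between size and depth

Theorems 10 and 14 together determine the required depth up to a constant factor. In this section, $f$ is any function with $n^6\le f(n)\le2^{n^\alpha}$ for all large $n$, where $\alpha<1$ is a constant.

**Corollary 15.** *The following properties hold.*

- *For fixed $d\ge1$, and with $o(1)$ referring to $d\to\infty$,*

$$1+2^{-20(d+2)4^d}\le\liminf_{n\to\infty}\frac{\log\beta_d(n)}n\le\limsup_{n\to\infty}\frac{\log\beta_d(n)}n\le1+2^{-2^{(1/2-o(1))d}} .$$

- *The least $d$ with $\beta_d(n)\le f(n)\,2^n$ lies between $(\frac12-o(1))\log\log n$ and $(2+o(1))\log\log n$.*

**Proof.** For the lower bounds, we apply Theorem 10 with $k=2^d$, so that $\log R=20(d+2)4^d$. This gives the first lower bound. If $d=\lfloor(\frac12-\eta)\log\log n\rfloor$ for a fixed $0<\eta<\frac12$, then $R=n^{o(1)}$. For large $n$ we then have $n>R^2$ and $n/R>n^\alpha$, and hence $\beta_d(n)>f(n)2^n$. As $\beta_d(n)$ is non-increasing in $d$, the second lower bound follows.

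For the first upper bound, we take $\kappa=\lfloor c\,2^{d/2}/d\rfloor$ with a sufficiently small constant $c>0$. For large $d$, Theorem 14 gives depth at most $d$ and bounds the upper limit by $1+(2\kappa+4)2^{-\kappa}$. For the second, we take $\kappa=\lceil\log n\rceil$. The size is then at most $(64n^2+4n^5)2^n$, and the depth is $(2+o(1))\log\log n$. □

The set $U_\kappa$ does not depend on the model. We show that, among constructions with this property, its leading constant 2 cannot be improved.

**Lemma 16.** *Let $k\ge1$, $\varepsilon=\frac12e^{-3\sqrt k}$ and $n\ge16/\varepsilon$. If $M\cap U$ is a $k$-premise basis for every model $M$ over $S$, then $|U|\ge2^{n-2}e^{\varepsilon n}$.*

**Proof.** For any triplet $\theta=\langle A,B\mid C\rangle$, the set ${\downarrow}\{\theta\}$ is a model. Indeed, the common first component of two premises of G4 lies in one of $A$ and $B$, both second components lie in the other, and the conclusion has the conditioning set of a premise. So $\theta$ is derivable from at most $k$ members of $U$ that are g-included in it.

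We say that a triplet *separates* two variables if one is in its first component and the other in its second. The conclusion of each rule separates only variables that are separated by one of its premises. One of the $k$ members, say $\langle A',B'\mid K\rangle$, therefore has $|A'||B'|\ge|A||B|/k$, and hence $|A'|+|B'|\ge2\sqrt{|A||B|/k}$.

We now put each variable independently into $A$, $B$, $C$ or none of them, with probabilities $\varepsilon$, $\varepsilon$, $\frac12-\varepsilon$ and $\frac12-\varepsilon$. By Chebyshev's inequality, both $|A|$ and $|B|$ are at least $\varepsilon n/2$ with probability at least $1/2$. In that event, $\theta$ g-includes a member of $U$ with $m=|A'|+|B'|\ge\varepsilon n/\sqrt k$.

Fix a triplet with such a value of $m$. For it to be g-included in $\theta$, the sets $A'$ and $B'$ must lie in $A$ and $B$ in one of two orders, $K$ must lie in $A\cup B\cup C$, and all other variables must avoid $C$. This has probability at most

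$$2\,\varepsilon^m\bigl(\tfrac12+\varepsilon\bigr)^{n-m}\le2^{1-n}(2\varepsilon)^me^{2\varepsilon n}\le2^{1-n}e^{-\varepsilon n}.$$

The union bound gives $\frac12\le|U|\,2^{1-n}e^{-\varepsilon n}$. □

**Corollary 17.** *The least $d$ for which some set of at most $f(n)2^n$ triplets meets every model in a depth-$d$ basis is $(2+o(1))\log\log n$.*

**Proof.** The upper bound is attained by $U_\kappa$ with $\kappa=\lceil\log n\rceil$. If $d\le(2-\eta)\log\log n$ for a fixed $\eta>0$, then Lemma 16 applies for large $n$ with $k=2^d$ and $\varepsilon=n^{-o(1)}$. Its bound then exceeds $f(n)2^n$. □

### 5.3. Examples

Our first example identifies the two ends of the trade-off.

**Example 1**

Let $n=4m$, and consider all triplets $\langle A,B\mid C\rangle$ with $|C|\ge m$ and $|A\cup B\cup C|\le3m$. Both conditions are preserved by G1–G4, so these triplets form a model. All triplets with $|A|=|B|=|C|=m$ are maximal in it. Its maximal non-symmetric basis thus has at least $n!/(2\,m!^4)=4^{n-o(n)}$ elements.

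Next, fix two variables $x,y$ and consider all triplets $\langle\{x\},\{y\}\mid C\rangle$ with their transposes. No rule other than symmetry yields a new triplet from any of them. Every basis for this model, of any depth, has at least $2^{n-2}$ elements. □

Our second example shows that the worst-case size drops exponentially after a single iteration.

**Example 2**

Let $n$ be divisible by 4 and split $S$ into two halves. By Lemma 3, the triplets of a model whose second component lies within one half form a depth-1 basis. Hence $\beta_1(n)\le2\,(4\cdot3)^{n/2}<2\cdot3.47^n$.

We can cut the first component as well, along a second split that halves both halves. This gives $\beta_2(n)\le4\,(4\cdot3\cdot3\cdot2)^{n/4}<4\cdot2.92^n$. □

## 6. Conclusions and further research

We studied how far the maximal non-symmetric basis of a semi-graphoid independency model can be reduced by leaving a bounded amount of contraction implicit. One iteration already saves an exponential factor in the worst case. No fixed number of iterations or premises brings the size down to $2^{n+o(n)}$, however, not even for probabilistic models. For size $n^62^n$, the number of iterations that is necessary and sufficient is $\Theta(\log\log n)$. These results are asymptotic: Theorem 10 applies only for very large $n$, and we have not optimised its constants.

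For bases that are tailored to the model, the leading constant of the depth remains undetermined between $\frac12$ and 2. The exact growth rate of $\beta_1(n)$ is also unknown. Finally, Lemma 9 depends on the semi-graphoid rules. We do not know whether Theorem 10 has an analogue for graphoid models, or when derivability is replaced by probabilistic implication.
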